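# Forbidden routes and the limits of approximation schemes for the three-machine proportionate mixed shop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the three-machine proportionate mixed shop, each job needs the same time on every machine. Flow-shop jobs follow the route 123, and open-shop jobs may follow any of the six routes. Liu et al. (arXiv:1809.05745) gave a fully polynomial-time approximation scheme (FPTAS) for the makespan when the largest job is a flow-shop job. Their scheme sends open-shop jobs along only two routes, 231 and 312. We show that neither can be spared: forbidding either one, while allowing the other five routes, makes the same case strongly NP-hard.

More generally, let $R$ be the set of routes allowed for open-shop jobs, and suppose that the two largest jobs are flow-shop jobs. Assuming FPT ≠ W[1], we prove that an FPTAS exists if and only if $132\in R$ implies $312\in R$ and $213\in R$ implies $231\in R$. Of the 28 sets that fail this condition, we prove strong NP-hardness for 20 and treat the other 8 by a parameterized reduction from bin packing. Unless P = NP, "two largest" cannot be replaced by "largest" in this dichotomy.

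## 1 Introduction

We consider the problem $M3\mid prpt,R\mid C_{\max}$. There are three machines $M_1,M_2,M_3$ and a job set $\mathcal J=\mathcal F\cup\mathcal O$. Every job is processed once on each machine, without preemption, for a time equal to its *size*. The flow-shop jobs $\mathcal F=\{J_1,\dots,J_\ell\}$ have sizes $p_1\ge\dots\ge p_\ell$. The open-shop jobs $\mathcal O=\{J_{\ell+1},\dots,J_n\}$ have sizes $q_{\ell+1}\ge\dots\ge q_n$. Operations that share a job or a machine may not overlap, and the makespan is to be minimized.

A *route* $abc$ visits $M_a,M_b,M_c$ in this order. Flow-shop jobs take the route 123. For each open-shop job, the scheduler chooses a route from a fixed nonempty set $R$. Allowing all six routes gives the usual problem $M3\mid prpt\mid C_{\max}$. Smaller sets describe a missing transport link, a precedence between two operations, or a second prescribed route. Mixed shops with several prescribed routes are surveyed in [12].

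The proportionate flow shop is polynomially solvable [1], while the three-machine proportionate open shop is NP-hard in the ordinary sense [7]. For the mixed shop, Koulamas and Kyparisis [6] obtained the ratio $5/3$. Liu et al. [8] improved it to $4/3$ and gave an FPTAS for $p_1\ge q_{\ell+1}$. For a single open-shop job they proved NP-hardness and gave another FPTAS. Further algorithms for these proportionate shops appear in [9, 11].

With arbitrary processing times, the three-machine flow shop is strongly NP-hard [3]. For proportionate times, the closest hardness results we know are the ordinary NP-hardness results of [7, 8] and that of Panwalkar and Koulamas [10] for flow shops with missing operations.

We ask how far the FPTAS for $p_1\ge q_{\ell+1}$ extends when open-shop jobs lose some of their freedom. Call $R$ *closed* if
$$132\in R\Rightarrow 312\in R\qquad\text{and}\qquad 213\in R\Rightarrow 231\in R .$$
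In other words, a direct transfer from $M_1$ to $M_3$ may always be reversed. The condition is suggested by Lemma 6.2 of [8], where an open-shop job is made to visit $M_3$ before $M_1$.

**Theorem 1.1.** *Assume FPT ≠ W[1]. On instances with $\ell\ge2$ and $p_2\ge q_{\ell+1}$, the problem $M3\mid prpt,R\mid C_{\max}$ has an FPTAS if and only if $R$ is closed.*

The table gives the results for all 63 sets. The lower bounds in its first two rows hold even if every flow-shop job is larger than every open-shop job.

| Route set $R$ | Number | $p_2\ge q_{\ell+1}$ | $p_1\ge q_{\ell+1}$ |
|---|---|---|---|
| not closed, and either contains 321 or contains neither 231 nor 312 | 20 | strongly NP-hard | strongly NP-hard |
| other sets that are not closed | 8 | no FPTAS unless FPT = W[1] | no FPTAS unless FPT = W[1] |
| $\{231,321\}$, $\{312,321\}$ | 2 | FPTAS | strongly NP-hard |
| other closed sets with 321 and exactly one of 231, 312 | 6 | FPTAS | open |
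| remaining closed sets | 27 | FPTAS | FPTAS |

The 16 sets containing both 231 and 312 are covered by the scheme of [8]. The first row includes the two sets that omit only 231 or only 312. It also includes $R=\{132\}$, so the three-machine proportionate job shop is strongly NP-hard with just two routes.

Section 2 bounds the amount of work that must overtake a flow-shop job. Section 3 gives the FPTAS for closed sets. Sections 4 and 5 prove the lower bounds of Theorem 1.1. Section 6 treats a single flow-shop job, and Section 7 lists open questions.

## 2 Preliminaries

Sizes are positive integers. We write $w(J)$ for the size of a job, $w(\mathcal S)$ for the total size of a set, and $L=w(\mathcal J)$. A schedule has *slack* $\sigma$ if its makespan is at most $L+\sigma$. Each machine then idles for exactly $\sigma$ time units in $[0,L+\sigma]$. The optimal makespan $C^*_{\max}$ is an integer.

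Let $S^i(J)$ and $C^i(J)$ be the start and completion times of $J$ on $M_i$, and let $\mathcal B^i(J)$ be the set of jobs preceding $J$ there. Then
$$w(\mathcal B^i(J))\le S^i(J)\le w(\mathcal B^i(J))+\sigma. \tag{1}$$

The *mirror image* of a schedule reverses time and exchanges $M_1$ with $M_3$. It fixes the routes 123 and 321, exchanges 132 with 213, and exchanges 231 with 312. Mirroring $R$ therefore preserves both closedness and the optimum.

Fix a schedule with slack $\sigma$. Let $\mathcal X$ be the set of open-shop jobs that visit $M_3$ before $M_1$, and put
$$\mathcal D=\mathcal O\setminus\mathcal X,\qquad \theta=\sigma+w(\mathcal X).$$
The *span* of a flow-shop job $F$ is the interval $[C^1(F),S^3(F)]$. Let $\mathcal Z(F)$ consist of the jobs of $\mathcal D$ that follow $F$ on $M_1$ and precede it on $M_3$. Each such job completes on $M_1$ within the span of $F$.

**Lemma 2.1.**

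(a) *If two flow-shop jobs $F,F'$ have total size greater than $\theta$, then their spans are disjoint, and so are $\mathcal Z(F)$ and $\mathcal Z(F')$.*

(b) *If every two flow-shop jobs have total size greater than $\theta$, then $w(\mathcal Z(F))\ge 2w(F)-\theta$ for each $F\in\mathcal F$. In case of equality, $F$ does not wait between its operations, and $M_1$ neither idles nor processes a job of $\mathcal X$ before $F$.*

*Proof.* At any time, the work done on $M_1$ exceeds the work done on $M_3$ by at most $\sigma$. The jobs of $\mathcal X$ contribute at least $-w(\mathcal X)$ to this difference. Every other job contributes a nonnegative amount, and a flow-shop job contributes its whole size throughout its span. This proves (a).

In (b) all spans are disjoint, so $\mathcal B^3(F)\setminus\mathcal B^1(F)$ contains no flow-shop job. By (1),
$$\begin{aligned}2w(F)\le S^3(F)-S^1(F)&\le\sigma+w(\mathcal B^3(F))-w(\mathcal B^1(F))\\&\le\sigma+w(\mathcal X\setminus\mathcal B^1(F))+w(\mathcal Z(F))\le\theta+w(\mathcal Z(F)).\end{aligned}$$
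Equality throughout gives the remaining assertions. ∎

## 3 An FPTAS for the case where $R$ is closed

In this section $R$ is closed and $p_1\ge q$, where $q=q_{\ell+1}$.

The scheme of [8, Theorem 3.7] comes within a factor $1+\epsilon$ of the unrestricted optimum and uses only the routes 231 and 312 for open-shop jobs. This settles the case where both routes lie in $R$. Up to mirroring, two cases remain:
$$R\subseteq\{123,321\}\qquad\text{and}\qquad 231\in R\subseteq\{123,213,231,321\}.$$

Consider a sequence of jobs from $\mathcal J\setminus\{J_1\}$, each assigned a route from $\{123,321\}$ that is allowed for it. For $u\ge0$, call the sequence a *$u$-ramp* if, after $J_1$ is appended, the size of every job is at most $u$ plus the total size of the earlier jobs with the other route.

**Lemma 3.1.** *Suppose $132,312\notin R$. In any schedule, let $u$ be the idle time of $M_2$ between $C^2(J_1)$ and the makespan. The jobs with route 123 or 321 that follow $J_1$ on $M_2$, read backwards, form a $u$-ramp.*

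*Proof.* Let $J$ be $J_1$ or a later job on $M_2$. If $J$ has route 123, then after time $C^2(J)$ the machine $M_3$ must process $J$ and every later job whose route is not 321. In the same period, $M_2$ processes the later jobs and idles for at most $u$. Comparing the two machines gives the required inequality. If $J$ has route 321, argue in the same way with $M_1$ and the later jobs whose route is not 123. ∎

**Lemma 3.2.** *If $R\subseteq\{123,321\}$, then $C^*_{\max}-L$ is the minimum of $u+u'$ over all partitions of $\mathcal J\setminus\{J_1\}$ into a $u$-ramp and a $u'$-ramp.*

*Proof.* The lower bound follows from Lemma 3.1 and its mirror image.

Conversely, let $M_2$ start at time $u$ and process the first ramp, then $J_1$, then the second ramp backwards. Keep this relative order among the jobs of each route. Process the 123-jobs consecutively on $M_1$ from time 0, and consecutively on $M_3$ so that they end at $L+u+u'$. Treat the 321-jobs symmetrically.

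A job reaches $M_2$ in time exactly when its size is at most $u$ plus the total size of the jobs with the other route that precede it there. Up to and including $J_1$, this is the ramp condition. For a later 123-job, it follows from the condition for $J_1$. A later 321-job is preceded by $J_1$, which is at least as large. The last operations are feasible by symmetry. ∎

**Lemma 3.3.** *Let $231\in R\subseteq\{123,213,231,321\}$, and suppose that $p_2\ge q$ or $321\notin R$. Then $C^*_{\max}-L$ is the minimum of*
$$u+\max\{0,\,p_1-w(\mathcal Y)\} \tag{2}$$
*over all $u\ge0$ and all $u$-ramps, where $\mathcal Y$ is the set of open-shop jobs outside the ramp.*

*Proof.* Take the ramp given by Lemma 3.1 in an optimal schedule. Before $S^2(J_1)$, the machine $M_1$ processes $J_1$ and all flow-shop jobs of $\mathcal B^2(J_1)$. The other jobs of $\mathcal B^2(J_1)$ lie in $\mathcal Y$. Hence $M_2$ idles for at least $p_1-w(\mathcal Y)$ before $J_1$, which proves the lower bound.

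Conversely, take a $u$-ramp. List its 321-jobs backwards as $K_1,\dots,K_r$, and let $\kappa$ be their total size. If $u+\kappa-w(K_1)\ge p_1$, then deleting $K_1$ leaves a $u$-ramp and does not increase (2). We may therefore assume that $r=0$ or
$$u+\kappa<p_1+q. \tag{3}$$

Let $\sigma$ be the value of (2). Give the jobs of $\mathcal Y$ the route 231. Let $\mathcal A$ be the set of all 123-jobs, and put $\alpha=w(\mathcal A)$. Choose the least $i$ with $w(K_1)+\dots+w(K_i)\ge q$, and call this sum $t$. If there is no such $i$, put $i=r$ and $t=q$. Use the following schedule, in which the jobs of each route have the same relative order on all machines.

- $M_2$ processes $\mathcal Y$ and idles for $\sigma-u$. It then processes the flow-shop jobs outside the ramp, with $J_1$ last, and finally the ramp backwards.
- $M_1$ processes $\mathcal A$, idles for $\sigma$, and processes $\mathcal Y,K_1,\dots,K_r$.
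- $M_3$ processes $K_1,\dots,K_i$ from time 0 and $\mathcal Y,K_{i+1},\dots,K_r$ from time $t$. It processes $\mathcal A$ consecutively, ending at $L+\sigma$.

The blocks on $M_3$ do not overlap, since $u+\kappa\ge p_1\ge q$.

The jobs of $\mathcal A$ reach $M_2$ in time because $w(\mathcal Y)+\sigma-u\ge p_1$. Each $K_j$ leaves $M_3$ by time $w(\mathcal Y)+w(K_1)+\dots+w(K_j)$. This is early enough, since $\mathcal Y,J_1,K_1,\dots,K_{j-1}$ precede it on $M_2$. The last operations of all 123-jobs and 321-jobs are feasible by the ramp condition, as in Lemma 3.2.

The block $\mathcal Y$ starts on $M_2,M_3,M_1$ at times $0,t,\alpha+\sigma$. Since $t\ge q$, it remains to prove $t+q\le\alpha+\sigma$.

If $321\notin R$, then $t=q$ and $u\ge p_1$, which suffices. Otherwise $\alpha\ge p_1+p_2\ge2q$, so we may assume $t>q$. There are two cases.

- If $J_2$ precedes $K_i$ on $M_2$, the ramp condition for $K_i$ gives $w(K_i)\le u+\alpha-2q$. The claim follows from $t<q+w(K_i)$.
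- If $J_2$ follows $K_i$, the ramp condition for $J_2$ gives $p_2\le u+\kappa-t$. By (3), $t<p_1+q-p_2\le p_1$, so $t+q\le\alpha$. ∎

**Lemma 3.4.** *The minima in Lemmas 3.2 and 3.3, and ramps attaining them, can be computed in time polynomial in $n$ and $L$.*

*Proof.* Fix a total order $\prec$ by nondecreasing size, and consider a set of jobs with assigned routes. Call a job $J$ of the set *unsupported* if its size exceeds $u$ plus the total size of the jobs $\prec J$ with the other route. We claim that the set can be ordered as a $u$-ramp exactly when:

1. its 321-jobs have total size at least $p_1-u$; and
2. for every unsupported $J$, the next job $J'\succ J$ with the other route exists, and $w(J')$ is at most $u$ plus the total size of the jobs $\prec J$ with the route of $J$.

Condition 1 is the ramp condition for $J_1$. For the necessity of condition 2, consider the first job of the ramp that is $\succeq J$. All its predecessors are $\prec J$, so it cannot have the route of $J$. It is therefore at least as large as $J'$, and its ramp condition gives the bound.

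For sufficiency, go through the set in the order $\prec$ and list each job not yet listed. Immediately before listing an unsupported $J$, list $J'$ unless it is already there. Condition 2 covers $J'$, and $w(J')\ge w(J)$ covers $J$.

The least $u$ for a given sequence is an integer in $[0,p_1]$, so we enumerate it. A dynamic program then assigns the jobs in the order $\prec$. For each ramp and each route, it stores the total size assigned so far and the smallest pending bound from condition 2 on the next job with that route. It also stores $w(\mathcal Y)$ when needed. A final state is accepted if condition 1 holds and no bound is pending. Each state consists of a constant number of integers bounded by $2L$. ∎

**Theorem 3.5.** *For every closed $R$, the problem has an FPTAS when $p_2\ge q_{\ell+1}$. The hypothesis $p_1\ge q_{\ell+1}$ suffices unless $R$ contains 321 and exactly one of 231 and 312.*

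*Proof.* In the cases not covered by [8], round all sizes up to multiples of $\delta=\epsilon p_1/(3n)$, where $0<\epsilon\le1$. This preserves the hypotheses, and the load becomes $O(n^2/\epsilon)$ units of $\delta$. Solve the rounded instance by Lemmas 3.2–3.4.

With routes and machine sequences fixed, the least makespan is the length of a longest chain of at most $3n$ operations. Rounding therefore increases the optimum by at most $3n\delta\le\epsilon C^*_{\max}$. ∎

## 4 Strong NP-hardness for twenty route sets

We use the following form of 3-Partition, which is strongly NP-complete [2]. Given positive integers, each at most $B$ and with total $mB$, decide whether they can be split into $m$ parts of sum $B$. Adding one integer equal to $B$ increases $m$ by one without changing the answer. We may thus assume that $m\ge3$ is odd.

Filling forced gaps with partition items is the method of [3]. Here the gaps are forced by the jobs that have to overtake the flow-shop jobs.

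**Lemma 4.1.** *Suppose $\mathcal F$ consists of $k\ge2$ jobs of size $p$. Consider a schedule with slack $\sigma$ such that*
$$w(\mathcal O)+\sigma=2p+(k-1)B\qquad\text{and}\qquad w(\mathcal D)\ge kB.$$
*Then the sets $\mathcal Z(F)$ partition $\mathcal D$ into $k$ parts of total size $B$. Moreover, consecutive flow-shop jobs on $M_2$ are separated by gaps of length exactly $B$.*

*Proof.* Write $w(\mathcal D)=kB+d$ with $d\ge0$. Then $\theta=2p-B-d$. By Lemma 2.1, the sets $\mathcal Z(F)$ are disjoint and each has total size at least $B+d$. Thus $k(B+d)\le kB+d$. It follows that $d=0$ and that equality holds in Lemma 2.1(b).

Number the flow-shop jobs by the order of their spans. Then $M_1$ begins with $F_1,\mathcal Z(F_1),F_2,\mathcal Z(F_2),\dots,F_k$, without idle time. As no flow-shop job waits, $F_i$ starts on $M_2$ at $(i-1)(p+B)+p$. ∎

**Theorem 4.2.** *Suppose $R$ is not closed, and either $321\in R$ or $R$ contains neither 231 nor 312. Then $M3\mid prpt,R\mid C_{\max}$ is strongly NP-hard, even if there are at least two flow-shop jobs, all of the same size and larger than every open-shop job.*

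*Proof.* After mirroring, we have $132\in R$ and $312\notin R$. Each integer of the partition instance becomes an open-shop job, called an *item*.

**Case 1: $231,321\notin R$.** Add $k=m$ flow-shop jobs of size $2B$, and ask for slack $3B$. Every schedule has $\mathcal D=\mathcal O$, so a schedule with this slack yields a partition by Lemma 4.1.

Conversely, let $T_1,\dots,T_k$ be a partition, and put $t_i=3(i-1)B$. Start $F_i$ on $M_1,M_2,M_3$ at $t_i,\ t_i+2B,\ t_i+4B$. Start the block $T_i$ on $M_1,M_3,M_2$ at $t_i+2B,\ t_i+3B,\ t_i+4B$. This schedule is feasible and has slack $3B$.

**Case 2: $321\in R$.** Write $m=2k-1$, and put $q=kB$ and $p=3q$. Add $k$ flow-shop jobs of size $p$ and four *large* open-shop jobs $U_1,U_2,V_1,V_2$ of size $q$.

- If $231\in R$, add a fifth large job $U_0$ and ask for slack $\sigma=0$.
- If $231\notin R$, ask for slack $\sigma=q$.

In both versions, $w(\mathcal O)+\sigma=5q+(2k-1)B=2p+(k-1)B$.

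Suppose $T_1,\dots,T_k,E_1,\dots,E_{k-1}$ is a partition. Let $T=\bigcup_i T_i$ and $E=\bigcup_i E_i$. Run the following sequences from time 0. If $U_0$ is absent, read it as an idle period of length $q$.
$$\begin{array}{ll}
M_1:&\langle F_1,T_1,\dots,F_k,T_k,\ U_0,U_1,U_2,\ E,\ V_1,V_2\rangle,\\
M_2:&\langle U_0,U_1,U_2,\ F_1,E_1,\dots,F_{k-1},E_{k-1},F_k,\ V_1,V_2,\ T\rangle,\\
M_3:&\langle U_1,U_2,U_0,V_1,V_2,\ E,\ T_1,F_1,\dots,T_k,F_k\rangle.
\end{array}$$
With $t_i=(i-1)(p+B)$, the routes are checked as follows.

- $F_i$ starts its operations at $t_i,\ t_i+p,\ t_i+2p$.
- $T_i$ leaves $M_1$ at $t_i+p+B$, occupies $M_3$ during $[t_i+2p-B,\,t_i+2p]$, and visits $M_2$ after $t_k+2p$.
- $E$ leaves $M_3$ before $2p$, visits $M_2$ within $[2p,\,t_k+p]$, and visits $M_1$ later.
- $U_1$ and $U_2$ pass directly from $M_3$ to $M_2$, and $U_0$ leaves $M_2$ before it starts on $M_3$. All three complete these operations by time $p$ and visit $M_1$ later.
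- $V_1$ and $V_2$ leave $M_3$ by time $5q$ and later pass directly from $M_2$ to $M_1$.

So the schedule is feasible, uses only allowed routes, and has slack $\sigma$.

Conversely, take a schedule with slack $\sigma$. Call the part of $M_2$ after its last flow-shop job, up to time $L+\sigma$, the *tail*. Its length is at least $3q$. The items and the idle time together amount to less than $3q$, so the tail contains a large job $V$. We claim that
$$\text{idle time and jobs of }\mathcal D\text{ occupy at least }q\text{ time units of the tail.} \tag{4}$$
This is clear if $V\in\mathcal D$. Suppose $V\in\mathcal X$. Since $312\notin R$, every job of $\mathcal X$ visits $M_2$ before $M_1$. After $C^2(V)$, the machine $M_1$ must therefore process $V$ and all jobs of $\mathcal X$ that follow $V$ on $M_2$. Comparing with $M_2$ over the same period proves (4).

If $231\in R$, then $\sigma=0$, and (4) gives $w(\mathcal D)\ge q$. If $231\notin R$, the mirror image of (4) holds for the part of $M_2$ before its first flow-shop job. Adding the two bounds gives $w(\mathcal D)+\sigma\ge2q$, so again $w(\mathcal D)\ge q$.

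Lemma 4.1 now splits $\mathcal D$ into $k$ parts of total size $B$. In particular $w(\mathcal D)=q$, so the preceding bounds are tight. Hence the $k-1$ gaps between flow-shop jobs on $M_2$ contain neither idle time nor jobs of $\mathcal D$. They supply $k-1$ further disjoint sets of total size $B$. Since $q>B$, all $2k-1$ sets consist of items, and they form a partition. ∎

**Corollary 4.3.** *Suppose exactly one route is forbidden and $p_1\ge q_{\ell+1}$. The problem is strongly NP-hard if that route is 231 or 312, and has an FPTAS otherwise.*

## 5 W[1]-hardness for the remaining eight route sets

Up to mirroring, the remaining sets that are not closed satisfy
$$\{132,231\}\subseteq R\subseteq\{123,132,213,231\}. \tag{5}$$
Here $\mathcal X$ is exactly the set of 231-jobs, and only 132-jobs visit $M_3$ before $M_2$.

Bin packing with numbers in unary is W[1]-hard when parameterized by the number of bins [4]. After padding with ones, an instance consists of positive integers $a_1,\dots,a_m$ with total $kB$, where $k\ge2$. The question is whether they can be split into $k$ parts of sum $B$.

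We ask for slack 1. Since no route begins on $M_3$, that machine must start with a succession of growing jobs, and this will nearly determine $\mathcal X$. The flow-shop jobs will then need overtaking jobs of geometrically decreasing sizes. These force $k$ gaps on $M_2$, one for each bin.

### 5.1 The construction

Put
$$h=2kB+2,\quad \beta=mh+2B,\quad \tau=kmh,\quad s_j=10^{4(k+1-j)}\tau\ \ (0\le j\le k+1),\quad \Theta=11s_0.$$
Define
$$g_j=\tfrac94s_j,\quad f_j=\tfrac12(\Theta+g_j)\quad(0\le j\le k),\qquad r_j=\tfrac12(g_j+g_{j+1})-\beta\quad(0\le j<k).$$
Write $\Gamma_j=g_j+\dots+g_k$, with $\Gamma_{k+1}=0$.

The flow-shop jobs are $F_0,\dots,F_k$, of sizes $f_0,\dots,f_k$. The open-shop jobs form two sets, $\mathcal X^*$ and $\mathcal D^*$.

Call $1,h,\tau,100\tau,100^2\tau,\dots,s_0$ the *rungs*, and regard $\Theta$ as the successor of $s_0$. For each rung $v$ with successor $v'$, the set $\mathcal X^*$ contains $v'/v-1$ jobs of size $v$. Thus its jobs smaller than a rung $v$ have total size $v-1$, and $w(\mathcal X^*)=\Theta-1$.

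The set $\mathcal D^*$ contains:

- one *key* of size $v$ for each rung $v>1$;
- $km$ *items* of sizes $h+2a_i$, where $a_i=0$ for $i>m$;
- jobs $G_0,\dots,G_k$ of sizes $g_0,\dots,g_k$;
- jobs $H_0,\dots,H_{k-1}$ of sizes $r_0,\dots,r_{k-1}$;
- one job $U$, whose size is determined by
$$w(\mathcal D^*)=f_0-1+\Gamma_1. \tag{6}$$

For a job set $\mathcal S$, let $\mathcal S_{<s}$ denote its jobs of size less than $s$. Put $\eta_j=w((\mathcal D^*\setminus\{U\})_{<s_j})$. The items have total size $k\beta$. Summing geometric series gives, for $0\le j\le k$,
$$k\beta\le2s_{j+1},\qquad \Gamma_{j+1}\le3s_{j+1},\qquad \sum_{i>j}r_i\le2s_{j+1},\qquad \eta_j\le\frac{s_j}{99}+8s_{j+1}\le\frac{s_j}{50}. \tag{7}$$
By (6), $w(U)=\frac{27}8s_0-r_0+\Gamma_1-1-\eta_0$. We therefore also have
$$\left|r_j-\tfrac98s_j\right|\le2s_{j+1}\quad(j<k),\qquad \left|w(U)-\tfrac94s_0\right|\le\frac{s_0}{40}. \tag{8}$$
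All sizes are positive integers, and every flow-shop job is larger than every open-shop job.

**Lemma 5.1.** *If the bin packing instance is feasible, there is a schedule with slack 1.*

*Proof.* Using the items with $a_i=0$, split the items into $k$ sets of $m$ jobs, each of total size $\beta$. For $0\le j<k$, let $E_j$ be the $j$th set together with $H_j$. Then $w(E_j)=(g_j+g_{j+1})/2$.

Put $\mathcal D_0=\mathcal D^*\setminus\{G_0,\dots,G_k\}$, so that $1+w(\mathcal D_0)+g_0=f_0$. Order $\mathcal X^*\cup\mathcal D_0$ as a sequence $\Lambda$. It begins with $\mathcal X^*$ and the keys by nondecreasing size, each key first among the jobs of its size, and it ends with the rest of $\mathcal D_0$. Every job of $\Lambda$ has size at most 1 plus the total size of its predecessors from the other of the two sets $\mathcal X^*$ and $\mathcal D_0$.

Give $\mathcal X^*$ the route 231 and $\mathcal D^*$ the route 132. With $\mathcal X^*$ and $\mathcal D_0$ ordered as in $\Lambda$, use the sequences
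$$\begin{array}{ll}
M_1\text{ from time }0:&\langle\mathcal D_0,\ F_0,G_0,\dots,F_k,G_k,\ \mathcal X^*\rangle,\\
M_2\text{ from time }0:&\langle\mathcal X^*,\ F_0,E_0,\dots,F_{k-1},E_{k-1},F_k,\ \text{the rest of }\mathcal D^*\rangle,\\
M_3\text{ from time }1:&\langle\Lambda,\ G_0,F_0,\dots,G_k,F_k\rangle.
\end{array}$$
By the property of $\Lambda$, each of its jobs completes its first operation in time for $M_3$.

Let $t_j=C^1(F_j)$. We have $t_0=w(\mathcal D_0)+f_0=w(\mathcal X^*)$, so $F_0$ starts on $M_2$ at $t_0$ and on $M_3$ at $t_0+f_0$. The identities
$$g_j+f_{j+1}=f_j+w(E_j),\qquad w(E_j)+f_{j+1}=f_j+g_{j+1}$$
show inductively that $F_j$ starts on $M_2$ at $t_j$ and on $M_3$ at $t_j+f_j$.

Since $2g_j\le f_j$, the job $G_j$ leaves $M_1$ before it starts on $M_3$. All of $\Lambda$ leaves $M_3$ before $t_0+f_0$, and all last operations of its jobs start at or after that time. Finally, the jobs $G_j$ leave $M_3$ by $t_k+f_k$ and visit $M_2$ afterwards. ∎

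### 5.2 Structural properties of schedules with slack 1

Fix any schedule with slack 1, and put $\Delta=\theta-\Theta=w(\mathcal X)-w(\mathcal X^*)$. By (6),
$$w(\mathcal D)=f_0-1+\Gamma_1-\Delta. \tag{9}$$

**Lemma 5.2.** *Let $s\le s_0$, and let $J$ be the first job on $M_3$ of size at least $s$. Then $w(J)\le1+w(\mathcal D_{<s})$ if $J\in\mathcal X$, and $w(J)\le1+w(\mathcal X_{<s})$ otherwise.*

*Proof.* If $J\in\mathcal X$, then $J$ and its predecessors on $M_3$ from $\mathcal X$ are all processed on $M_2$ before $S^3(J)$. Otherwise, $J$ and its predecessors from $\mathcal D$ are all processed on $M_1$ before that time. In each case, apply (1). ∎

The *special jobs of level $j$* are $G_j$ and, if $j<k$, $H_j$. The job $U$ is an additional special job of level 0. Call level $j$ *settled* if its special jobs lie in $\mathcal D$ and $w(\mathcal D_{<s_j})\le s_j/50$.

**Lemma 5.3.** *If levels $0,\dots,j-1$ are settled and $0\le\Delta\le5s_{j+1}$, then level $j$ is settled.*

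*Proof.* Let $x=1+w(\mathcal X_{<s_j})$, so that $x+w(\mathcal D_{<s_j})=s_j+\eta_j$. By Lemma 5.2,
$$x\in[1,\,1+\eta_j]\cup[s_j,\,s_j+\eta_j].$$
Let $y$ be the total size of the special jobs of level $j$ in $\mathcal X$. Every other job of $\mathcal X$ of size at least $s_j$ has size divisible by $s_j$. Hence $x+y\equiv\Delta\pmod{s_j}$, and $y$ is within $s_j/40$ of a multiple of $s_j$. By (8), every nonempty set of special jobs of level $j$ has total size between $0.1s_j$ and $0.7s_j$ modulo $s_j$. Therefore $y=0$ and $x\in\{\Delta,\ s_j+\Delta\}$.

Suppose $x=\Delta$, and let $J$ be the first job on $M_3$ of size at least $s=s_j/100$. Since $x<s$, Lemma 5.2 gives $J\in\mathcal X$. The inequality $x<s$ also shows that $\mathcal X$ has no job with size in $[s,s_j)$. So $w(J)\ge s_j$, whereas Lemma 5.2 gives $w(J)\le s+\eta_j<s_j$, a contradiction.

Thus $x=s_j+\Delta$, and $w(\mathcal D_{<s_j})\le\eta_j\le s_j/50$. ∎

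For $0\le j\le k$, define two subsets of $\mathcal D$:

- $\mathcal I_j$ consists of the 132-jobs that precede $F_j$ on $M_3$ and follow it on $M_2$;
- $\mathcal I'_j$ consists of the 213-jobs that precede $F_j$ on $M_2$ and follow it on $M_3$.

Put $\lambda_j=w(\mathcal I_j)-w(\mathcal I'_j)$, $\mathcal Z_j=\mathcal Z(F_j)$ and $z_j=w(\mathcal Z_j)$.

**Lemma 5.4.** *For every $j$ we have $f_j-1\le\lambda_j\le\theta+z_j-f_j$. In particular, $z_j\ge g_j-\Delta-1$.*

*Proof.* After $C^2(F_j)$, the machine $M_3$ processes $F_j$, all of $\mathcal I'_j$, and every job outside $\mathcal I_j$ that follows $F_j$ on $M_2$. Since $M_2$ idles for at most 1, the lower bound follows.

Before $S^2(F_j)$, the machine $M_1$ processes $F_j$ and all of $\mathcal I_j\setminus\mathcal Z_j$. It also processes every job of $\mathcal B^2(F_j)$ outside $\mathcal X\cup\mathcal I'_j\cup\mathcal Z_j$. Indeed, such a job either visits $M_1$ before $M_2$, or is a 213-job that precedes $F_j$ on $M_1$. The sets $\mathcal I_j$ and $\mathcal B^2(F_j)$ are disjoint, so (1) gives
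$$f_j+w(\mathcal I_j)-w(\mathcal X)-w(\mathcal I'_j)-z_j\le1.$$
This is the upper bound. ∎

**Lemma 5.5.** *We have $0\le\Delta\le\Gamma_1$ and $w(\mathcal D\setminus\mathcal I_0)\le\Gamma_1-\Delta$. The span of $F_0$ precedes all other spans, and $\mathcal Z_j\subseteq\mathcal D\setminus\mathcal I_0$ for $j\ge1$.*

*Proof.* Lemma 5.4 gives $w(\mathcal I_0)\ge f_0-1$. With (9), this yields $w(\mathcal D\setminus\mathcal I_0)\le\Gamma_1-\Delta$ and hence $\Delta\le\Gamma_1$. Thus $f_0+f_j>\theta$, and the span of $F_0$ is disjoint from the others.

If the span of $F_i$ precedes that of $F_{i'}$, then $\mathcal I_i\cap\mathcal Z_{i'}=\emptyset$, because the jobs of $\mathcal I_i$ leave $M_1$ before $S^3(F_i)$. If the span of some $F_j$ preceded that of $F_0$, we would therefore have
$$(f_j-1)+(g_0-\Delta-1)\le w(\mathcal D).$$
By (9), this means $(g_0+g_j)/2\le\Gamma_1+1$, contrary to (7). So the span of $F_0$ comes first, and $\mathcal I_0\cap\mathcal Z_j=\emptyset$ for $j\ge1$.

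If $\Delta<0$, then Lemma 2.1 applies to all pairs and gives $\Gamma_1-k\Delta\le\sum_{j\ge1}z_j\le\Gamma_1-\Delta$. This is impossible for $k\ge2$. ∎

Level 0 is now settled by Lemma 5.3. For $J\in\mathcal D$, let $c_j(J)$ be 0 if $J\in\mathcal I_j$, be 2 if $J\in\mathcal I'_j$, and be 1 otherwise. Put
$$N_j=\sum_{J\in\mathcal D}c_j(J)w(J)=w(\mathcal D)-\lambda_j,\qquad \rho_j=\sum_{i<j}(r_i+\beta)=f_0-f_j+g_1+\dots+g_j.$$
By (9), Lemma 5.4 becomes
$$\rho_j+\Gamma_j-z_j-\Delta-1\ \le\ N_j+\Delta\ \le\ \rho_j+\Gamma_{j+1}. \tag{10}$$

**Lemma 5.6.** *For $j=1,\dots,k$ the following hold.*

(i) *$c_j(H_i)=1$ for $i<j$, and $c_j$ vanishes on all other jobs of $\mathcal D$ of size at least $s_j$.*

(ii) *Level $j$ is settled.*

(iii) *$G_j\in\mathcal Z_j$.*

*Proof.* We use induction on $j$. Since $G_1,\dots,G_{j-1}\in\mathcal D\setminus\mathcal I_0$, Lemma 5.5 gives $\Delta\le\Gamma_j$. Then $f_i+f_j>\theta$ for $i<j$, so $\mathcal Z_j$ contains none of $G_1,\dots,G_{j-1}$. Consequently $z_j\le\Gamma_j-\Delta$, and (10) gives
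$$\rho_j-1\le N_j+\Delta\le\rho_j+\Gamma_{j+1}. \tag{11}$$

Consider $i=0,\dots,j-1$ in turn, and suppose that $H_0,\dots,H_{i-1}$ are known to have coefficient 1. By (7), (8) and (11), the number $N_j-(r_0+\dots+r_{i-1})$ is within $9s_{i+1}$ of $\frac98s_i$. Since level $i$ is settled, jobs smaller than $s_i$ contribute at most $s_i/25$ to it. The remaining jobs thus contribute strictly between $s_i$ and $2s_i$. They all have size at least $s_i$, so this contribution comes from a single job with coefficient 1. The only job with size strictly between $s_i$ and $2s_i$ is $H_i$.

Subtracting $r_0+\dots+r_{j-1}$ from (11), we obtain
$$\Big(N_j-\sum_{i<j}r_i\Big)+\Delta\le j\beta+\Gamma_{j+1}\le5s_{j+1}.$$
Both terms on the left are nonnegative. The bound on the first proves (i). The bound on the second proves (ii), by Lemma 5.3.

Finally, $g_j-\Delta-1\le z_j\le\Gamma_j$. By (ii), the jobs of size at least $s_j$ in $\mathcal Z_j$ therefore have total size between $2.2s_j$ and $2.3s_j$. Without $G_j$, this total would be a multiple of $s_j$, or $r_j$ plus such a multiple. Neither is possible, by (8). This proves (iii). ∎

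### 5.3 Recovering the bins

**Theorem 5.7.** *Suppose $R$ or its mirror image satisfies (5). Unless FPT = W[1], the problem $M3\mid prpt,R\mid C_{\max}$ has neither a pseudo-polynomial algorithm nor an FPTAS. This holds even if there are at least two flow-shop jobs, all larger than every open-shop job.*

*Proof.* We first prove the converse of Lemma 5.1. In a schedule with slack 1, Lemmas 2.1, 5.5 and 5.6 give
$$\Delta=0,\qquad\mathcal D\setminus\mathcal I_0=\{G_1,\dots,G_k\},\qquad z_j=g_j\quad(1\le j\le k).$$
Thus (10) reads
$$N_j\in\{\rho_j+\Gamma_{j+1}-1,\ \rho_j+\Gamma_{j+1}\}. \tag{12}$$

No special job lies in $\mathcal X$, so every job of $\mathcal X$ has size 1 or even size. As $w(\mathcal X)=\Theta-1$ is odd, $\mathcal X$ contains a unit job. Lemma 5.2 with $s=h$ shows that the $h-1$ unit jobs lie all in $\mathcal X$ or all in $\mathcal D$. Hence $\mathcal D$ contains no unit job.

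Every job of $\mathcal I_0$ has route 132 and precedes all flow-shop jobs on $M_3$. Its coefficient $c_j$ is therefore 1 if it precedes $F_j$ on $M_2$, and 0 otherwise. By Lemma 5.6(i), $c_j(H_j)=0$ and $c_{j+1}(H_j)=1$ for $1\le j<k$. So $F_1,H_1,F_2,H_2,\dots,F_k$ occur in this order on $M_2$. In particular, $c_j(H_i)=0$ for all $i\ge j$. Lemma 5.6(i) also gives $c_j(U)=0$.

Let $A_j$ be the sum of the numbers $a_i$ over the items of $\mathcal D$ that precede $F_j$ on $M_2$. All rungs above 1 and all $g_i$ are divisible by $h$. Reducing (12) modulo $h$ gives
$$2A_j\equiv2jB\quad\text{or}\quad 2A_j\equiv2jB-1\pmod h.$$
The second congruence is impossible because $h$ is even. Both $2A_j$ and $2jB$ lie in $[0,h)$, so $A_j=jB$ for $j=1,\dots,k$. The underlying sets of items are nested, and their successive differences are the required bins.

The instance can be built in polynomial time, and $L=2^{O(k)}mB$. A pseudo-polynomial algorithm, or an FPTAS run with $\epsilon=1/(L+2)$, decides whether $C^*_{\max}\le L+1$. It would thus solve bin packing in time $2^{O(k)}(mB)^{O(1)}$, which implies FPT = W[1]. ∎

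Since FPT ≠ W[1] implies P ≠ NP, and strong NP-hardness excludes an FPTAS here unless P = NP [2], Theorem 1.1 follows from Theorems 3.5, 4.2 and 5.7.

## 6 Strong NP-hardness when there is only one flow-shop job

The set $\{231,321\}$ is closed. Nevertheless, its FPTAS in Theorem 3.5 needs the second large flow-shop job.

**Theorem 6.1.** *For $R=\{231,321\}$ and for its mirror image, the problem is strongly NP-hard even if $\ell=1$ and $p_1\ge q_{\ell+1}$.*

*Proof.* Let $R=\{231,321\}$. Take the items of a partition instance from Section 4, and write $m=k+1$. Add one flow-shop job $F$ and $k$ *large* open-shop jobs $U_1,\dots,U_k$, all of size $2B$. Ask for slack $B$.

Given a partition $T_0,\dots,T_k$, give the large jobs the route 231 and the items the route 321. With $*$ denoting idle time $B$, run from time 0 the sequences
$$\begin{array}{ll}
M_1:&\langle F,\ *,\ T_1,U_1,\dots,T_k,U_k,\ T_0\rangle,\\
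M_2:&\langle U_1,T_1,\dots,U_k,T_k,\ F,\ T_0\rangle,\\
M_3:&\langle T_0,\ T_1,U_1,\dots,T_k,U_k,\ *,\ F\rangle.
\end{array}$$
For $i\ge1$, the job $U_i$ runs without waiting from time $3(i-1)B$, and the block $T_i$ from time $(3i-2)B$. Both $F$ and $T_0$ finish their first operations by time $2B$, and they pass directly from $M_2$ to their last machines. The schedule is feasible and has slack $B$.

Conversely, take a schedule with slack $B$, and let $u\in\{2,3\}$. Every open-shop job visits $M_u$ before $M_1$. Compare the work done on these two machines as in Lemma 2.1. At any time, the open-shop jobs finished on $M_u$ and not started on $M_1$ have total size at most $B+w(F)=3B$. For $u=2$, the bound drops to $B$ once $F$ has left $M_2$. In particular, the large jobs have the same order on all machines.

For a large job $U$ whose first machine is $M_u$, let $Z_U$ be the set of open-shop jobs that follow $U$ on $M_u$ and precede it on $M_1$. These are items. By (1), $4B\le B+w(F)+w(Z_U)$, so $w(Z_U)\ge B$.

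These sets are disjoint. If $U$ precedes another large job $V$, an item in $Z_U\cap Z_V$ would follow both on the first machine of $V$ and precede both on $M_1$. This violates the bound $3B$.

Let $Z_0$ be the set of jobs that follow $F$ on $M_2$. Since $F$ still needs time $2B$ on $M_3$, we have $w(Z_0)\ge B$. The reduced bound $B$ shows that $Z_0$ contains no large job. It also shows that every large job has started on $M_1$ by the time a job of $Z_0$ leaves $M_2$. Hence $Z_0$ is disjoint from every $Z_U$.

We have found $k+1$ disjoint sets of items, each of total size at least $B$. They form a partition. ∎

## 7 Concluding remarks

Both routes used by the first FPTAS of [8] are indispensable in the sense of Corollary 4.3, unless P = NP. When the two largest jobs are flow-shop jobs and FPT ≠ W[1], an FPTAS exists exactly when direct transfers from $M_1$ to $M_3$ can be reversed. For $R=\{132\}$, the known polynomial-time approximation scheme for job shops with fixed numbers of machines and operations per job [5] therefore cannot be made fully polynomial, unless P = NP.

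Two questions remain. We do not know whether the eight sets of Section 5 give strongly NP-hard problems. Under the weaker hypothesis $p_1\ge q_{\ell+1}$, six closed sets remain unclassified. Our lower bounds all forbid at least one route, so they do not conflict with the FPTAS that [8] suggests may exist for the unrestricted problem.
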